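# Lower Bounds for Universal Quantifiers in Linear Programs with Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language LP(CQ) of Capelli, Crosetti, Niehren and Ramon specifies linear programs over a database. Their algorithm factorizes the variables of a program, but unfolds each universal quantifier into one inequality per query answer. They leave open whether this unfolding can be avoided. We show that, for exact formulations, in general it cannot. For every conjunctive query with $k\ge2$ free variables, we give a quantified constraint with $k^2$ summands, unary weight expressions and no sums over queries. On every database whose elements are positive numbers, each exact linear formulation of this constraint has at least $1/c_k$ times as many inequalities as the query has answers, where $c_k$ depends only on $k$. With a larger constant, the bound also holds for second-order cone constraints and semidefinite constraints of bounded order. We then consider constraints in which weights are multiplied by database numbers and by their squares along the arcs of a fixed graph of treewidth $w\ge1$. When the quantifier ranges over a Cartesian power of $n$ positive numbers, the smallest exact linear formulation has size $n^{w+1\pm o(1)}$.

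## 1. Introduction

Conjunctive queries play two roles in the language LP(CQ) of Capelli, Crosetti, Niehren and Ramon [CCNR24]. Inside weight expressions, their answers index the variables of a linear program. Under universal quantifiers, their answers index its inequalities. For the first role, the factorized interpretation of [CCNR24] lowers the size exponent from the AGM exponent to the fractional hypertree width. For the second, all answers are listed, so the AGM exponent of the quantified queries remains in the final complexity bound. Whether this unfolding can be avoided is left open in [CCNR24, Section 5.2].

Our main result is that unfolding is optimal, up to a factor depending only on $k$, for the constraint

$$\forall (x_1,\dots,x_k){:}\,Q.\quad \sum_{i\ne j}\mathbf{num}(x_j)\,v_{ij}(x_i)\ \le\ \sum_i u_i(x_i).\tag{1}$$

Here $k\ge2$, and $u_i$ and $v_{ij}$ are weight expressions over unary tables. The constraint therefore has width one and only linearly many variables. We prove that every equivalent linear system, with arbitrary auxiliary variables, has at least $1/c_k$ times as many inequalities as $Q$ has answers (Theorem 4.1). This holds for **every query**, acyclic or not, and **every database** in which $\mathbf{num}$ assigns distinct positive numbers to the elements. Second-order cones, or convex constraints of bounded dimension, only change the constant (Theorem 4.2).

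We next ask what happens when only some of the products in (1) occur. A quantifier can be factorized along any tree decomposition of its query in which the two variables of each product share a bag (Proposition 3.1). This looks wasteful, since it treats $\mathbf{num}(x_j)v(x_i)$ as an arbitrary function of two variables. We show that it nevertheless gives the optimal exponent on Cartesian powers, for every pattern of products, provided each product occurs with both $\mathbf{num}(x_j)$ and $\mathbf{num}(x_j)^2$ (Corollary 5.2).

Our bounds concern exact replacements of a constraint that remain valid whatever the objective and the other constraints are. The factorized interpretation has this property. We do not prove running time lower bounds for algorithms that are given a particular objective.

### 1.1. A Concrete Example

Suppose that there are $n$ companies, identified by their sizes and listed in a table $R$. They form teams with three roles: producer, carrier and seller. For each role, a company has a budget, and it charges each of its two partners a rate per unit of that partner's size. We require that in every possible team the budgets cover the charges.

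This is constraint (1) for the acyclic query $R(x_1)\wedge R(x_2)\wedge R(x_3)$. It has $9n$ variables and unfolds into $n^3$ inequalities. Without the factors $\mathbf{num}(x_j)$, it would say that three minima have a nonnegative sum, and three auxiliary variables would reduce it to $O(n)$ inequalities. With these factors, Theorem 4.1 shows that at least $n^3/12$ inequalities are needed, whatever the sizes are.

### 1.2. Related Work

Lower bounds for representations of query answers were proved by Fan, Koutris and Zhao for semiring circuits [FKZ24], and by Berkholz and Vinall-Smeeth for factorized databases [BV26]. They rely on the width of the query. Our bound also applies when the answer set has a factorization of linear size.

The size measure we use is extension complexity, and our starting point is Yannakakis' rectangle covering bound [Yan91]. That bound gives exponential lower bounds for the correlation polytope [FMP+15, KW15]. Lower bounds in terms of treewidth appear in [AFH+19, FMP22]. They concern a growing number of Boolean variables, whereas we fix the number of variables and ask for the exponent of the domain size.

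The closest earlier result is due to Kwan, Sauermann and Zhao [KSZ22]. They construct polytopes with at most $M$ vertices, dimension $M^{o(1)}$ and extension complexity $M^{1-o(1)}$. Their construction can be encoded in LP(CQ) by summing over a table of monomials. This gives a bound $n^{k-o(1)}$ for the $k$-fold product on specially built databases, with a growing number of summands in each inequality. Theorem 4.1 uses $k^2$ summands, loses only a constant factor, and holds for every query and every database of positive numbers.

Several ingredients come from earlier work. Random tables indexed by the values of variables are used in lifting theorems [CLRS16], which have also been proved with sunflowers [LMM+22]. Our counting argument is in the spirit of Ta-Shma's proof of the isolation lemma [TS15]. The use of short chains of faces against conic formulations is due to Fawzi, Averkov and Saunderson [Faw19, Ave19, Sau20]. Brambles have been used against local consistency and Sherali–Adams relaxations in [ABD07, CRŽ22].

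### 1.3. Organization of the paper

Section 2 contains the definitions, and Section 3 gives the upper bound. Section 4 proves that unfolding is optimal for (1). Section 5 proves the lower bound in terms of treewidth. Section 6 applies the main result to the number of variables of an interpretation.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathbb R_+$ for the nonnegative reals. Tuples of reals are ordered lexicographically. Constants hidden by $O(\cdot)$ do not depend on the database.

### 2.1. Quantified Constraints

A database is *numeric* if its domain $D$ is a finite set of positive reals and $\mathbf{num}$ is the identity. Let $n=|D|$. Throughout, $Q$ is a conjunctive query with free variables $x_1,\dots,x_k$, where $k\ge2$, and $A\subseteq D^k$ is its answer set.

A *term set* $\mathcal T$ is a nonempty set of triples $(i,j,e)$ with $i,j\in[k]$, $i\ne j$ and $e\in\{1,2\}$. It defines the constraint

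$$C_{Q,\mathcal T}\ :=\quad \forall (x_1,\dots,x_k){:}\,Q.\quad \sum_{(i,j,e)\in\mathcal T}\mathbf{num}(x_j)^e\,v_{ije}(x_i)\ \le\ \sum_{i\in[k]}u_i(x_i).$$

In the syntax of [CCNR24], $u_i(x)$ abbreviates $\mathbf{weight}_{(z):z\doteq x}(U_i(z))$, where $U_i$ is a fresh unary table containing $D$. The expressions $v_{ije}(x)$ are defined likewise. The two sums are fixed lists of summands, and a square is a repeated factor.

The natural interpretation has nonnegative variables $u_i(z)$ and $v_{ije}(z)$ for $z\in D$. It requires that the *slack*

$$f(x)=\sum_i u_i(x_i)-\sum_{(i,j,e)\in\mathcal T}x_j^e\,v_{ije}(x_i)\tag{2}$$

be nonnegative for each $x\in A$.

Let $\mathcal V$ be the vector space of functions on $D^k$ of the form (2), where $u$ and $v$ may now have arbitrary signs. Let $K\subseteq\mathbb R_+^A$ consist of the restrictions to $A$ of those functions of $\mathcal V$ that are nonnegative on $A$.

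**Lemma 2.1.** *Over a numeric database, the slack maps the solution set of $C_{Q,\mathcal T}$ onto $K$.*

*Proof.* We must make arbitrary $u,v$ nonnegative without changing (2). Fix $(i_0,j_0,e_0)\in\mathcal T$. For each $i\ne j_0$, add a large constant to $u_i$ and subtract it from $u_{j_0}$. Then, for each $(i,j,e)\in\mathcal T$, add $\lambda$ to every $v_{ije}(z)$ and $\lambda z^e$ to every $u_j(z)$. Both steps preserve (2). Since the elements of $D$ are positive, all values are nonnegative for large $\lambda$. ∎

### 2.2. Formulations

**Definition 2.2.** A *formulation of size $r$* of a set is a representation of it as a linear image of

$$P=\{y\in E\mid g_s(y)\in H_s\text{ for all }s\in[r]\}.$$

Here $E$ is an affine space, the $g_s$ are affine maps and the $H_s$ are convex sets, all of finite dimension. The formulation is *linear* if every $H_s$ is $\mathbb R_+$. It has *height at most $b$* if no $H_s$ has a strictly decreasing chain of $b+2$ nonempty faces. A formulation of a constraint is a formulation of its solution set.

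The size of a linear formulation thus counts inequalities, including sign constraints. Equations and auxiliary variables are free. Second-order cones of any dimension have height at most $2$. Convex subsets of $\mathbb R^b$ and the cone of positive semidefinite $b\times b$ matrices have height at most $b$; see [Sau20].

Any system that can replace a constraint in every program is a formulation of it. Indeed, the rest of the program can fix all weights by equations and so test membership in the solution set.

A *cover* of $K$ is a family of sets $X_1,\dots,X_r\subseteq A$ with the following property: whenever $f\in K$ and $f(a)>0$, some $X_s$ contains $a$ and contains no zero of $f$. The next lemma is a form of the standard covering argument.

**Lemma 2.3.** *Given a formulation of $C_{Q,\mathcal T}$ of size $r$ over a numeric database, there are faces $F_s(a)$ of $H_s$, for $s\in[r]$ and $a\in A$, such that:*

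1. *for each $s$, the faces $F_s(a)$ with $a\in A$ have a common point;*
2. *if $f\in K$ vanishes on $Z\subseteq A$ and $f(a)>0$, then $\bigcap_{x\in Z}F_s(x)\not\subseteq F_s(a)$ for some $s$.*

*The empty intersection is understood as $H_s$. If the formulation is linear, then $K$ has a cover with $r$ sets.*

*Proof.* By Lemma 2.1, $K=\pi(P)$ for a linear map $\pi$. For $a\in A$, the set $P_a=\{y\in P\mid\pi(y)(a)=0\}$ is convex, and it is nonempty because $0\in K$. Choose $y_a$ in its relative interior. The relative interiors of the nonempty faces of a convex set partition it [Roc70, Theorem 18.2]. Let $F_s(a)$ be the face of $H_s$ whose relative interior contains $g_s(y_a)$. We claim that, for $y\in P$,

$$\pi(y)(a)=0\iff g_s(y)\in F_s(a)\text{ for all }s.$$

Put $y'=y_a+\varepsilon(y_a-y)$ for a small $\varepsilon>0$. If $y\in P_a$, then $y'\in P_a$. So $g_s(y_a)$ is a proper convex combination of the points $g_s(y)$ and $g_s(y')$ of $H_s$, and both lie in the face $F_s(a)$. Conversely, if $g_s(y)\in F_s(a)$ for all $s$, then $g_s(y')\in F_s(a)$ for all $s$. Hence $y'\in P$, and $0\le\pi(y')(a)=-\varepsilon\,\pi(y)(a)$. This proves the claim.

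Applying the claim to a preimage of $0$ gives the first property, and applying it to a preimage of $f$ gives the second. In the linear case, each $F_s(a)$ is $\{0\}$ or $\mathbb R_+$. The second property then says that the sets $X_s=\{a\mid F_s(a)=\{0\}\}$ form a cover. ∎

### 2.3. Sunflowers and Havens

A *sunflower* is a family of sets whose pairwise intersections are all equal.

**Theorem 2.4** (Erdős and Rado [ER60]). *A family of more than $d!\,t^d$ sets of size $d$ contains a sunflower with $t+1$ members.*

We view a tuple $x$ as the set $\{(j,x_j)\mid j\in[k]\}$. In a sunflower of tuples, each coordinate is either constant or takes pairwise distinct values.

Two sets of vertices of a graph *touch* if they intersect or are joined by an edge.

**Theorem 2.5** (Seymour and Thomas [ST93]). *If $G$ has treewidth $w$, one can choose a component $\beta(S)$ of $G-S$ for each set $S$ of at most $w$ vertices, so that any two chosen components touch.*

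Such a choice $\beta$ is called a *haven*.

## 3. Factorizing a Universal Quantifier

We start with what tree decompositions do achieve. The construction is the usual min-sum dynamic program, and it is dual to the local soundness constraints of [CCNR24].

**Proposition 3.1.** *Let $Q$ be quantifier free. Take a tree decomposition of $Q$, with bags $\mathcal B(p)$, in which $x_i$ and $x_j$ share a bag for every $(i,j,e)\in\mathcal T$. Then $C_{Q,\mathcal T}$ has a linear formulation of size $\sum_p|A_{|\mathcal B(p)}|+O(n)$.*

*Proof.* Assign each summand of (2) to a bag containing its variables. This writes the slack as $f(x)=\sum_p f_p(x_{|\mathcal B(p)})$, where each $f_p$ is linear in the weights.

Let $I(p)$ be the intersection of $\mathcal B(p)$ with the bag of the parent of $p$, taken to be empty at the root. Introduce a real variable $\mu_p(\gamma)$ for each $\gamma\in A_{|I(p)}$, and set $\mu_p=0$ at the root. Keep the $O(n)$ sign constraints. For each node $p$ and each $\alpha\in A_{|\mathcal B(p)}$, add

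$$\mu_p(\alpha_{|I(p)})\ \le\ f_p(\alpha)+\sum_{q\text{ child of }p}\mu_q(\alpha_{|I(q)}).\tag{3}$$

Summing (3) over the projections of an answer $x$ gives $f(x)\ge0$.

Conversely, suppose that $f\ge0$ on $A$. For $p$ other than the root, let $\mu_p(\gamma)$ be the minimum, over the answers extending $\gamma$, of the sum of the $f_q$ over the subtree of $p$. To check (3), take an answer extending $\alpha$. For each child $q$, overwrite it on the variables of the subtree of $q$ by a minimizer for $\mu_q(\alpha_{|I(q)})$. The result agrees with some answer on each bag, so it is an answer. Its sum over the subtree of $p$ is the right side of (3). This proves (3), using $f\ge0$ at the root. ∎

For constraint (1), any two variables must share a bag, so some bag contains them all and nothing is gained. The next section shows that no other linear formulation gains more than a constant factor.

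## 4. Optimality of Unfolding

We consider two term sets:

$$\mathcal T_1=\{(i,j,1)\mid i\ne j\},\qquad \mathcal T_2=\{(i,j,e)\mid j<i,\ e\in\{1,2\}\}.$$

The first gives constraint (1). The second uses squares, and has a simpler proof and a better constant. Let

$$c_k=2\prod_{m=0}^{k-2}(1+2^m),$$

so that $c_2=4$, $c_3=12$ and $c_4=60$.

**Theorem 4.1.** *Let $Q$ be a conjunctive query with $k\ge2$ free variables, and let $A$ be its answer set on a numeric database. Every linear formulation of $C_{Q,\mathcal T_1}$ has size at least $|A|/c_k$. Every linear formulation of $C_{Q,\mathcal T_2}$ has size at least $|A|/2^k$.*

**Theorem 4.2.** *For all $k\ge2$ and $b\ge1$ there is a constant $c_{k,b}$ such that, under the same assumptions, every formulation of $C_{Q,\mathcal T_1}$ or $C_{Q,\mathcal T_2}$ of height at most $b$ has size at least $|A|/c_{k,b}$.*

The elements of any database can be numbered, and the AGM bound is attained for joins of relational atoms [AGM13]. So, for every such query with at least two variables, the AGM exponent is the exact worst-case size exponent of (1).

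To prove the theorems, we construct for each answer $a$ many nonnegative slacks that are positive at $a$ and vanish on many lexicographically larger answers. We then show that one constraint of a formulation can account for few of them.

### 4.1. Slacks with Many Zeros

For distinct tuples $a$ and $x$, let $h(a,x)$ be the first coordinate in which they differ. We define a set $\Gamma_i$ of *marks* for each coordinate $i$, and a mark $\sigma(a,x)\in\Gamma_{h(a,x)}$.

- For $\mathcal T_1$, let $\Gamma_i$ consist of all subsets of $\{j\mid i<j<k\}$. Let $\sigma(a,x)=\{j\mid h(a,x)<j<k,\ x_j<a_j\}$.
- For $\mathcal T_2$, let $\Gamma_i=\{\emptyset\}$ and $\sigma(a,x)=\emptyset$.

The product $c=\prod_i(1+|\Gamma_i|)$ equals $c_k$ in the first case and $2^k$ in the second.

A *marking* $\tau$ is a family of maps $\tau_i:D\to\Gamma_i\cup\{\bot\}$ for $i\in[k]$. A tuple $a$ is *unmarked* if $\tau_i(a_i)=\bot$ for all $i$. For unmarked $a$, we say that $(a,\tau)$ *catches* a tuple $x\neq a$ if, with $h=h(a,x)$,

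$$x_h>a_h,\qquad \tau_h(x_h)=\sigma(a,x),\qquad \tau_j(x_j)=\bot\ \text{ for all }j>h.$$

**Lemma 4.3.** *For either term set, let $a$ be unmarked under $\tau$. There is a nonnegative $f\in\mathcal V$ with $f(a)=1$ that vanishes on every tuple caught by $(a,\tau)$.*

*Proof.* Write $y_j=x_j-a_j$. Let $m_i$ be $1$ if $\tau_i(x_i)\ne\bot$ and $0$ otherwise. It is a function of $x_i$ alone. For $x\ne a$ and $h=h(a,x)$, we have $y_i=m_i=0$ for all $i<h$. Below, $\Lambda$ is a sufficiently large number. One value works for all $x$ because $D^k$ is finite.

*The term set $\mathcal T_2$.* Take

$$f=1-\sum_i m_i+\Lambda\sum_{j<i}m_i\,y_j^2.$$

This function belongs to $\mathcal V$, and $f(a)=1$. Let $x\ne a$. If $m_i=1$ for some $i>h$, then the last sum is at least $y_h^2>0$, so $f(x)>0$. Otherwise $f(x)=1-m_h$, which is nonnegative, and is zero when $x$ is caught.

*The term set $\mathcal T_1$.* For $i<j<k$, let $s_{ij}$ be $1$ if $\tau_i(x_i)$ is a mark containing $j$, and $0$ otherwise. It is again a function of $x_i$, and $s_{ij}\le m_i$. For $j<k$, put

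$$p_j=\max(0,-y_j)+y_j\Big(\sum_{i<j}s_{ij}+\frac1k\sum_{i>j}m_i\Big),$$

and take

$$f=1-\sum_i m_i+\sum_{j<k}\Lambda^{k-j}p_j.$$

This is a sum of unary functions and of products of some $x_j$ with a function of another coordinate, so $f\in\mathcal V$. Clearly $f(a)=1$. Let $x\ne a$. Then $p_j=0$ for $j<h$, and there are two cases.

**Case 1:** $m_i=1$ for some $i>h$. Then $h<k$ and $p_h=\max(0,-y_h)+\rho y_h$ with $1/k\le\rho\le1-1/k$. Hence $p_h\ge|y_h|/k>0$. As a polynomial in $\Lambda$, the value $f(x)$ has positive degree and leading coefficient $p_h$. So $f(x)>0$.

**Case 2:** $m_i=0$ for all $i>h$. Then $1-\sum_i m_i=1-m_h$. If $h<k$, we have $p_h=\max(0,-y_h)$. For $h<j<k$, we have

$$p_j=\begin{cases}\max(0,y_j)&\text{if }s_{hj}=1,\\ \max(0,-y_j)&\text{if }s_{hj}=0.\end{cases}$$

All these quantities are nonnegative, so $f(x)\ge0$. If $x$ is caught, then $m_h=1$ and $y_h>0$, and $s_{hj}=1$ exactly when $y_j<0$. All the quantities then vanish. ∎

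### 4.2. Counting Markings

The next lemma assumes nothing about the set $X$. This is why the lower bound holds for every answer set.

**Lemma 4.4.** *Let $X\subseteq D^k$. Call $(a,\tau)$ good for $X$ if $a\in X$ is unmarked under $\tau$ and $(a,\tau)$ catches no tuple of $X$. The number of good pairs is at most the number of markings.*

*Proof.* We map each good pair $(a,\tau)$ to a marking $\tau'$ and show that this map is injective. The maps $\tau'_i$ are defined for $i=k,k-1,\dots,1$. For $z>a_i$, let

$$W_i(z)=\{x\in X\mid x_j=a_j\text{ for }j<i,\ \ x_i=z,\ \ \tau'_j(x_j)=\bot\text{ for }j>i\}.$$

For $z\le a_i$, let $W_i(z)=\emptyset$. When $W_i(z)$ is nonempty, let $\gamma_i(z)=\sigma(a,\max W_i(z))$, which is a mark in $\Gamma_i$. Define

$$\tau'_i(z)=\begin{cases}\gamma_i(z)&\text{if }W_i(z)\ne\emptyset\text{ and }\tau_i(z)=\bot,\\ \tau_i(z)&\text{otherwise.}\end{cases}$$

We first recover $a$ from $\tau'$. The tuple $a$ is still unmarked. Let $x\in X$ with $x>a$, and let $i=h(a,x)$. Either $\tau'_j(x_j)\ne\bot$ for some $j>i$, or $x\in W_i(x_i)$ and therefore $\tau'_i(x_i)\ne\bot$. Thus $a$ is the largest tuple of $X$ that is unmarked under $\tau'$.

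Next, $a$ and $\tau'$ determine all the sets $W_i(z)$ and all the marks $\gamma_i(z)$. Suppose that $W_i(z)\neq\emptyset$, and let $x=\max W_i(z)$. The construction only adds marks, so $\tau_j(x_j)=\bot$ for all $j>i$. Since $(a,\tau)$ does not catch $x$, we have $\tau_i(z)\ne\gamma_i(z)$. The changed entries are therefore exactly those with $W_i(z)\ne\emptyset$ and $\tau'_i(z)=\gamma_i(z)$. Resetting them to $\bot$ recovers $\tau$. ∎

**Proposition 4.5.** *Every cover of $K$ has at least $|A|/c$ sets, where $c=c_k$ for $\mathcal T_1$ and $c=2^k$ for $\mathcal T_2$.*

*Proof.* Let $M$ be the number of markings. There are $|A|M/c$ pairs $(a,\tau)$ in which $a\in A$ is unmarked. By Lemma 4.3, each of them is good for some set of the cover. By Lemma 4.4, at most $M$ of them are good for any one set. ∎

Theorem 4.1 follows from Lemma 2.3 and Proposition 4.5.

### 4.3. Convex Formulations

*Proof of Theorem 4.2.* Take the faces given by Lemma 2.3. Say that $Z\subseteq A$ *spans $a$ at $s$* if $\bigcap_{x\in Z}F_s(x)\subseteq F_s(a)$. This property is preserved when $Z$ grows.

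For $a\in A$, choose $\tau$ uniformly among the markings under which $a$ is unmarked. Let $q_s(a)$ be the probability that the set of answers caught by $(a,\tau)$ does not span $a$ at $s$. Lemmas 2.3 and 4.3 give

$$\sum_{s\in[r]}q_s(a)\ge1.\tag{4}$$

Fix $s$ and let $\rho=1-c_k^{-b}$. We claim that, for every $m\ge1$, each sunflower of $mb+1$ answers has a member $a$ with $q_s(a)\le\rho^m$.

Start with $m$ empty groups and scan the members in decreasing order. Insert each member into a group that does not yet span it at $s$, as long as this is possible. Each insertion strictly shrinks the intersection of the faces $F_s(x)$ over the group, and this intersection is a nonempty face. So each group receives at most $b$ members. The scan therefore reaches a member $a$ that is spanned by each of $m$ disjoint groups of larger members.

For a larger member $x$, being caught by $(a,\tau)$ prescribes one value of $\tau_j(x_j)$ for each nonconstant coordinate $j$ of the sunflower. The conditions on constant coordinates hold because $a$ is unmarked. These events involve disjoint entries of $\tau$ for different members $x$, so they are independent. Each has probability at least $1/c\ge1/c_k$. Hence each group is caught entirely with probability at least $c_k^{-b}$, independently of the other groups. This proves the claim.

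By Theorem 2.4, at most $k!\,(mb)^k$ answers satisfy $q_s(a)>\rho^m$. Therefore

$$\sum_{a\in A}q_s(a)\ \le\ \sum_{m\ge1}k!\,(mb)^k\rho^{m-1}\ =:\ c_{k,b}\ <\ \infty.$$

Summing (4) over $a$ gives $|A|\le r\,c_{k,b}$. ∎

## 5. Lower Bounds from Treewidth

Let $\Delta$ be a nonempty set of arcs on $[k]$, without loops. Let $G$ be its underlying undirected graph, and let $w$ be the treewidth of $G$. We consider the term set

$$\mathcal T_\Delta=\{(i,j,e)\mid(i,j)\in\Delta,\ e\in\{1,2\}\}.$$

In this section we assume that $n\ge16$.

**Theorem 5.1.** *Let $A$ be the answer set of $Q$ on a numeric database. Let $A'\subseteq A$ be such that any two distinct tuples of $A'$ agree in at most $w$ coordinates. Every linear formulation of $C_{Q,\mathcal T_\Delta}$ has size at least*

$$|A'|\cdot2^{-O(\sqrt{\log n\,\log\log n})},$$

*where the hidden constant depends only on $k$.*

**Corollary 5.2.** *Let $Q=R(x_1)\wedge\dots\wedge R(x_k)$, on a numeric database in which $R$ contains the whole domain. The smallest linear formulation of $C_{Q,\mathcal T_\Delta}$ has size at least $n^{w+1-o(1)}$ and at most $O(n^{w+1})$.*

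*Proof.* Every tree decomposition of $G$ is one of $Q$, so Proposition 3.1 gives the upper bound. A tuple agrees in at least $w+1$ coordinates with at most $2^kn^{k-w-1}$ tuples, itself included. A greedy choice therefore gives a set $A'$ with $|A'|\ge n^{w+1}/2^k$, and Theorem 5.1 applies. ∎

To prove Theorem 5.1, we give random labels to values and use the slack to compare the labels of adjacent coordinates. The difficulty is that a weight on $x_i$ sees $x_j$ only through a quadratic polynomial. Such a polynomial can single out an interval, so we give the same label to whole intervals. We use intervals of many scales, so that every large set of tuples meets many of them.

### 5.1. Constructing Slacks

Let $L=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $B=\lceil n^{1/L}\rceil$. Encode the elements of $D$ by distinct words of length $L$ over $B$ digits, preserving their order.

Fix a tuple $a$. Two values in $D\setminus\{a_j\}$ belong to the same *$j$-cell* if their words first differ from that of $a_j$ at the same position, and have the same digit there. There are at most $BL$ such cells for each $j$. Each consists of all values with a given prefix, so it is an interval of $D$.

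Let $\mathcal S$ be the family of subsets of $[k]$ of size at most $w$. Make the following choices uniformly and independently.

- Each $j$-cell receives a *label* $S\in\mathcal S$ with $j\notin S$. A value $x_j\ne a_j$ inherits the label of its $j$-cell, and $a_j$ has no label.
- For each arc $(i,j)$ and each $z\in D\setminus\{a_i\}$, choose a $j$-cell $I_{ij}(z)$, called the *guess* of $z$.

**Lemma 5.3.** *For all such choices there is a nonnegative $f_a\in\mathcal V$ with $f_a(a)=1$ and the following property. Suppose that $x$ agrees with $a$ exactly on a set $S\in\mathcal S$, and that:*

- *(L) $x_j$ has label $S$ for every $j\notin S$;*
- *(G) $x_j\in I_{ij}(x_i)$ for every arc $(i,j)$ with $i,j\notin S$.*

*Then $f_a(x)=0$.*

*Proof.* For each cell $I$, choose a quadratic polynomial $P_I$ that is positive on $I$ and negative on $D\setminus I$. One exists because $I$ is an interval.

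Fix an arc $(i,j)$. Call a $j$-cell *active* if its label does not contain $i$. For $t\in D$, let $g(t)=P_I(t)$ if $t$ lies in an active cell $I$, and let $g(t)=0$ otherwise. Then $g$ is nonnegative, and it is positive exactly on the active cells. For active $I$, the difference $g-P_I$ is zero on $I$ and positive elsewhere.

For $z\in D$, define the polynomial

$$q_z(t)=\begin{cases}0&\text{if }z=a_i,\\ (t-a_j)^2&\text{if the $i$-cell of }z\text{ has a label containing }j,\\ -P_I(t)&\text{if the $i$-cell of }z\text{ has the same label as }I=I_{ij}(z),\\ 1&\text{otherwise.}\end{cases}$$

In the third case the common label contains neither $i$ nor $j$. So the cases are exclusive, and the cell $I$ is active. The function $p_{ij}(x)=g(x_j)+q_{x_i}(x_j)$ belongs to $\mathcal V$ and is nonnegative. It vanishes exactly in the following situations:

1. $x_i=a_i$, and either $x_j=a_j$ or the label of $x_j$ contains $i$;
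2. the label of $x_i$ contains $j$, and $x_j=a_j$;
3. $x_i$ and $x_j$ have the same label, and $x_j\in I_{ij}(x_i)$.

Call $x$ *consistent* if $p_{ij}(x)=0$ for all arcs. Applying the list to both ends of an arc shows that a consistent $x$ has the following property.

> (∗) If $x_i$ has label $S$ and $j$ is a neighbor of $i$ in $G$, then either $j\in S$ and $x_j=a_j$, or $j\notin S$ and $x_j$ has label $S$.

Take a haven $\beta$ from Theorem 2.5, and pick a vertex $i_S\in\beta(S)$ for each $S\in\mathcal S$. Define

$$F(x)=1-\big|\{S\in\mathcal S\mid x_{i_S}\text{ has label }S\}\big|.$$

This is a sum of unary functions, so $F\in\mathcal V$.

We claim that $F(x)\ge0$ when $x$ is consistent. Suppose that $x_{i_S}$ has label $S$. By (∗), every coordinate in the component $\beta(S)$ has label $S$, and the neighbors of $\beta(S)$ outside it have no label. For $S'\ne S$, the set $\beta(S')$ touches $\beta(S)$, so one of its coordinates does not have label $S'$. By the same propagation, $x_{i_{S'}}$ does not have label $S'$. This proves the claim.

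It follows that $f_a=F+\Lambda\sum_{(i,j)\in\Delta}p_{ij}$ is nonnegative for large $\Lambda$. The tuple $a$ is consistent and $F(a)=1$. A tuple $x$ satisfying (L) and (G) is consistent, and $F(x)=0$. ∎

### 5.2. Finding Zeros

We use the parameters

$$t=\big\lceil(BL)^{k^2}k\ln n\big\rceil,\qquad m=\big\lceil2^{k^2}\ln(tn^k)\big\rceil,\qquad T_0=(kL)!\,m^{kL},\qquad T=2tmT_0.$$

We have $m=O(\log n)$, and hence

$$\log T=O(\log B+L\log\log n)=O\big(\sqrt{\log n\,\log\log n}\big).$$

Let $Y$ be a sunflower of tuples with set of constant coordinates $S$, and let $a\in Y$. A *fan at $a$* is a set of $m$ tuples of $Y\setminus\{a\}$ whose $j$-th coordinates lie in $m$ distinct $j$-cells, for every $j\notin S$. The cells are those defined from $a$.

**Lemma 5.4.** *If $|Y|>T$, then some $a\in Y$ has $t$ pairwise disjoint fans.*

*Proof.* Suppose not. For $a\in Y$, let $N(a)$ be the union of a maximal family of disjoint fans at $a$. It has at most $(t-1)m$ elements and meets every fan at $a$. The graph joining each $a$ to the elements of $N(a)$ has average degree at most $2(t-1)m$. By Turán's bound, it has an independent set of size at least $|Y|/(2tm)>T_0$.

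Represent each tuple $x$ of this independent set by the set of the $kL$ pairs $(j,\omega)$, where $\omega$ is a nonempty prefix of the word of $x_j$. By Theorem 2.4, some $m+1$ of these sets form a sunflower. Let $a$ be one of the corresponding tuples. If two of the others lay in the same $j$-cell, they would share a prefix that $a_j$ does not have, which is impossible in a sunflower. The other $m$ tuples thus form a fan at $a$. This fan is disjoint from $N(a)$, a contradiction. ∎

**Lemma 5.5.** *Every set $X\subseteq A'$ with $|X|>k!\,T^k$ contains a tuple $a$ such that $f_a$ has a zero in $X$ with probability at least $1-2n^{-k}$.*

*Proof.* By Theorem 2.4, $X$ contains a sunflower $Y$ with $|Y|>T$. Its set $S$ of constant coordinates belongs to $\mathcal S$, by the assumption on $A'$. Take $a$ and $t$ disjoint fans from Lemma 5.4. Every tuple of these fans agrees with $a$ exactly on $S$.

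Each such tuple satisfies (L) with probability at least $2^{-k^2}$. Within one fan these events are independent, since they involve different cells. So the probability that some fan contains no tuple satisfying (L) is at most $t\exp(-m2^{-k^2})\le n^{-k}$.

Now fix labels for which every fan contains such a tuple, and select one from each fan. Each selected tuple satisfies (G) with probability at least $(BL)^{-k^2}$. These events are independent, because the selected tuples have distinct values in every coordinate outside $S$ and so involve different guesses. The probability that none satisfies (G) is at most $\exp(-t(BL)^{-k^2})\le n^{-k}$. Lemma 5.3 concludes the proof. ∎

*Proof of Theorem 5.1.* By Lemma 2.3, a linear formulation of size $r$ gives a cover $X_1,\dots,X_r$. For $a\in A'$, let $q_s(a)$ be the probability that $a\in X_s$ and $f_a$ has no zero in $X_s$. The cover property gives $\sum_sq_s(a)\ge1$.

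For fixed $s$, the set $\{a\in A'\mid q_s(a)>2n^{-k}\}$ is contained in $X_s$. By Lemma 5.5, it has at most $k!\,T^k$ elements. Since $|A'|\le n^k$, we obtain $\sum_{a\in A'}q_s(a)\le k!\,T^k+2$. Hence $r\ge|A'|/(k!\,T^k+2)$, and the bound on $\log T$ finishes the proof. ∎

## 6. Application to Grouped Sums

Proposition 4.5 also limits the factorization of variables. Give each answer $x\in A$ a weight $\theta_x\ge0$. For $z\in D$ and $i\ne j$, consider the aggregates

$$\mu_i(z)=\sum_{x\in A,\ x_i=z}\theta_x,\qquad \mu_{ij}(z)=\sum_{x\in A,\ x_i=z}x_j\,\theta_x.$$

Both are expressible in LP(CQ). In a delivery problem, they let one bound the average size of the buyers served by each factory. Let $\mathcal M$ be the set of possible values of these $k^2n$ aggregates.

The natural interpretation describes $\mathcal M$ with $|A|$ nonnegative variables. If only the $\mu_i$ are used, the factorized interpretation of [CCNR24] has linear size for acyclic queries. Once the $\mu_{ij}$ are used as well, no linear formulation saves more than a constant factor.

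**Theorem 6.1.** *For every conjunctive query with $k\ge2$ free variables and every numeric database, each linear formulation of $\mathcal M$ has size at least $|A|/c_k$.*

*Proof.* Write $\mathcal M=\pi(P)$ with $P=\{y\in E\mid g_s(y)\ge0\text{ for all }s\in[r]\}$. For $a\in A$, choose $y_a\in P$ that maps to the aggregates of the unit weight on $a$. Let $X_s=\{a\in A\mid g_s(y_a)>0\}$.

Take $f\in K$ for the term set $\mathcal T_1$, written as in (2). The linear form

$$\ell(\mu)=\sum_{i,z}u_i(z)\,\mu_i(z)-\sum_{i\ne j,\ z}v_{ij1}(z)\,\mu_{ij}(z)$$

takes the value $\sum_x\theta_xf(x)$ on the aggregates of $\theta$. Its minimum on $\mathcal M$ is therefore $0$. By linear programming duality, $\ell\circ\pi=\sum_s\lambda_sg_s$ on $E$ for some $\lambda_s\ge0$.

Thus $f(a)=\sum_s\lambda_sg_s(y_a)$ for every $a\in A$. The support of $f$ is then the union of the sets $X_s$ with $\lambda_s>0$. So the $X_s$ form a cover of $K$, and Proposition 4.5 applies. ∎

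## 7. Conclusion and future work

Over numeric databases, a single quantifier with numeric coefficients and unary weights can force complete unfolding, up to a constant factor, regardless of the structure of the query and the data. For quadratic coefficients over Cartesian powers, the treewidth of the pattern of products determines the exponent of the best linear formulation.

Three questions remain. Corollary 5.2 uses squares, and we do not know the exponent for an arbitrary pattern of products of degree one. We also do not know whether the factor $n^{o(1)}$ in that corollary is needed. Finally, Theorem 4.2 does not rule out savings by a single large semidefinite constraint.

## References

- [ABD07] A. Atserias, A. Bulatov, V. Dalmau. On the power of k-consistency. *ICALP*, 2007.
- [AFH+19] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, J. Seif. Extension complexity of the correlation polytope. *Oper. Res. Lett.* 47, 2019.
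- [AGM13] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42, 2013.
- [Ave19] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3, 2019.
- [BV26] C. Berkholz, H. Vinall-Smeeth. Factorised representations of join queries: tight bounds and a new dichotomy. *ICDT*, 2026.
- [CCNR24] F. Capelli, N. Crosetti, J. Niehren, J. Ramon. Linear programs with conjunctive database queries. *Log. Methods Comput. Sci.* 20(1):9, 2024.
- [CLRS16] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63, 2016.
- [CRŽ22] C. Carbonnel, M. Romero, S. Živný. The complexity of general-valued constraint satisfaction problems seen from the other side. *SIAM J. Comput.* 51, 2022.
- [ER60] P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
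- [Faw19] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175, 2019.
- [FKZ24] A. Z. Fan, P. Koutris, H. Zhao. Tight bounds of circuits for sum-product queries. *PODS*, 2024.
- [FMP+15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.
- [FMP22] Y. Faenza, G. Muñoz, S. Pokutta. New limits of treewidth-based tractability in optimization. *Math. Program.* 191, 2022.
- [KSZ22] M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.* 375, 2022.
- [KW15] V. Kaibel, S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* 53, 2015.
- [LMM+22] S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. *ITCS*, 2022.
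- [Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- [Sau20] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30, 2020.
- [ST93] P. D. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58, 1993.
- [TS15] N. Ta-Shma. A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*, 2015.
- [Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
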